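\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\M}{\mathfrak{M}}
\newcommand{\U}{\mathfrak{U}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\val}[1]{[\M\models #1]}
\newcommand{\lv}[2]{\lvert #1\rvert_{#2}}

\begin{document}
\title{Normalisation in Gradual Classical Logic\\ by Counting Object Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An object is spoken of at one level, and its attributes at the next. From this observation we obtain a short proof of the normalisation theorem for Arisaka's gradual classical logic, under its original semantics of synchronised valuation frames: all the unit chain expansions of a formula have the same value. We give each formula a value at every level, whereupon each of the nine reduction rules becomes a one-line Boolean identity. No bisimulation is needed. A polynomial weight shows, in addition, that every sequence of reductions terminates. The Boolean laws follow, and validity, over an infinite supply of literals, is coNP-complete. Earlier proofs, temporal logic and term rewriting are compared.
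\end{abstract}

\section{Introduction}
{\it Episode} A customer orders a cup and a saucer, in white or in blue. One clerk takes the articles first and writes down: a cup, white or blue; and a saucer, white or blue. Another takes the colours first and writes down: a white cup and a white saucer; or a blue cup and a blue saucer. {\it Period}

Have the two written down the same order? Gradual classical logic \cite{Arisaka14} has to face this question. It adds to propositional logic a connective $\gtrdot$, with $F\gtrdot G$ read as the object $F$ bearing the attribute $G$. To evaluate a formula, one first rewrites it into a \emph{unit chain expansion}, a combination by $\wedge$ and $\vee$ of plain descriptions such as $\text{Cup}\gtrdot\text{White}$. The rules may be applied in any order, and the two clerks have found two different expansions of
\[
(\text{Cup}\wedge\text{Saucer})\gtrdot(\text{White}\vee\text{Blue}).
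\]
The semantics is well defined only if such choices never affect the value. That they never do is the main theorem of \cite{Arisaka14}, its Theorem~2 (Normalisation).

\subsection{On comparing reductions, and on doing without it}
The proof in \cite{Arisaka14} compares reduction sequences with one another. It establishes the Boolean laws for expansions, then two bisimulation lemmas, and concludes by an induction on the nesting of negations with a sub-induction on size.

We exhibit instead a quantity that no reduction step changes. Declare $F\gtrdot G$ true at level $k$ when $F$ is true at level $k$ and $G$ is true at level $k+1$, and read the other connectives classically at each level. On expansions, truth at level $0$ is the original valuation (Lemma~\ref{agreement}). Each rule preserves truth at every level (Lemma~\ref{invariance}). These two facts make up the whole proof of the theorem. No result of \cite{Arisaka14} is assumed.

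\subsection{Structure of this work}
\begin{itemize}
\item An informal account of levels (Section II).
\item The formal semantics, followed by termination, normalisation and the Boolean laws (Section III).
\item Decidability and complexity (Section IV).
\item Earlier work, the origins of the methods, and conclusion (Section V).
\end{itemize}

\section{Object Levels: Logical Particulars}
This section is motivation only; the proofs do not rely on it.

\subsection{Levels and the object/attribute relation}
In $\text{Cup}\gtrdot(\text{Handle}\gtrdot\text{White})$, Cup stands at level~$0$, Handle at level~$1$ and White at level~$2$. The frames of \cite{Arisaka14} satisfy a \emph{synchronisation condition}: the value of an attribute may depend on how many objects precede it, but not on which objects they are. Thus $\text{Cup}\gtrdot\text{White}$ and $\text{Saucer}\gtrdot\text{White}$ consult one and the same fact, White at level~$1$. With levels as subscripts, both clerks have written an equivalent of
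\[
\text{Cup}_0\wedge\text{Saucer}_0\wedge(\text{White}_1\vee\text{Blue}_1).
\]

\subsection{Levels and nestings}
Only one rule moves a sub-formula to another level. It unfolds $(\text{Cup}\gtrdot\text{Handle})\gtrdot\text{White}$ into: the cup is white, and it has a handle or a white handle. Here White has gained an occurrence at level~$2$. But a white handle is a handle, so the second alternative is absorbed by the first, and the new occurrence has no effect on the value.

\section{Mathematical Mappings: Reductions and Values}
Throughout, $\mathbb{N}$ includes $0$. For $x,y\in\{0,1\}$ we write $xy$, $x\vee y$ and $\overline{x}$ for Boolean conjunction, disjunction and complement. The connective $\gtrdot$ associates to the right, and $\neg$ binds most strongly.

\subsection{Statement of the semantics}
The definitions in this sub-section are those of \cite{Arisaka14}. Let $\mathcal{A}$ be a countable set of literals, which come in complementary pairs $a,a^c$, with $(a^c)^c=a$. Put $\Sy=\mathcal{A}\cup\{\top,\bot\}$, with $\top^c=\bot$ and $\bot^c=\top$. Formulas are given by
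\[
F ::= s \mid F\wedge F \mid F\vee F \mid \neg F \mid F\gtrdot F
\qquad (s\in\Sy).
\]
There are four $\neg$ reductions and five $\gtrdot$ reductions:
\begin{align}
\neg s &\mapsto s^c \tag{N1}\\
\neg(F\wedge G) &\mapsto \neg F\vee\neg G \tag{N2}\\
\neg(F\vee G) &\mapsto \neg F\wedge\neg G \tag{N3}\\
\neg(s\gtrdot G) &\mapsto s^c\vee(s\gtrdot\neg G) \tag{N4}\\
(F\gtrdot G)\gtrdot H &\mapsto (F\gtrdot H)\wedge{} \notag\\
&\quad\ ((F\gtrdot G)\vee(F\gtrdot G\gtrdot H)) \tag{A1}\\
(F\wedge G)\gtrdot H &\mapsto (F\gtrdot H)\wedge(G\gtrdot H) \tag{A2}\\
(F\vee G)\gtrdot H &\mapsto (F\gtrdot H)\vee(G\gtrdot H) \tag{A3}\\
F\gtrdot(G\wedge H) &\mapsto (F\gtrdot G)\wedge(F\gtrdot H) \tag{A4}\\
F\gtrdot(G\vee H) &\mapsto (F\gtrdot G)\vee(F\gtrdot H). \tag{A5}
\end{align}
We write $F_1\leadsto F_2$ if $F_2$ results from applying one rule to one occurrence of a sub-formula of $F_1$, and $\leadsto^*$ for zero or more such steps.

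\begin{definition}[Unit chain expansion]
A \emph{unit chain} is a formula $s_0\gtrdot\dots\gtrdot s_n$ with $n\ge1$ and all $s_i\in\Sy$. The set of unit chains is $\U$. A \emph{unit chain expansion}, or \emph{expansion} for short, is a formula built from members of $\Sy\cup\U$ by $\wedge$ and $\vee$.\footnote{The absence of $\neg$ from expansions is tacit in \cite{Arisaka14}, where they are the formulas evaluated without reduction and the valuation has no clause for $\neg$.}
\end{definition}

\begin{definition}[Valuation frame]
Let $\Sy^*$ be the set of finite sequences over $\Sy$, including the empty sequence $\epsilon$. A \emph{valuation frame} is a pair $\M=(\I,\J)$. The map $\I:\Sy^*\times\Sy\to\{0,1\}$ satisfies
\begin{itemize}
\item $\I(\sigma,\top)=1$ and $\I(\sigma,s^c)=\overline{\I(\sigma,s)}$;
\item $\I(\sigma,s)=\I(\tau,s)$ if $\sigma$ and $\tau$ have the same length (synchronisation).
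\end{itemize}
The map $\J$ is given on non-empty sequences by
\[
\J(s_0\dots s_n)=\prod_{i=0}^{n}\I(s_0\dots s_{i-1},s_i).
\]
\end{definition}

\begin{definition}[Valuation]
The value $\val{E}$ of an expansion $E$ is given, for $n\ge0$, by
\begin{align*}
\val{s_0\gtrdot\dots\gtrdot s_n}&=\J(s_0\dots s_n),\\
\val{E_1\wedge E_2}&=\val{E_1}\,\val{E_2},\\
\val{E_1\vee E_2}&=\val{E_1}\vee\val{E_2}.
\end{align*}
\end{definition}

\subsection{Study of the reductions}
An arbitrary formula is meant to take the value of an expansion into which it reduces. We therefore have three objectives:
\begin{enumerate}
\item that every formula receives a value;
\item that no formula receives two values;
\item that $F$ and $\neg F$ receive opposite values.
\end{enumerate}
The second is the normalisation theorem. Its proof is independent of the first.

\subsubsection{Every formula receives a value}
We identify the formulas at which reduction stops, and then show that it must stop.

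\begin{lemma}[Irreducible formulas]\label{irreducible}
A formula to which no reduction step applies is an expansion.
\end{lemma}
\begin{IEEEproof}
By induction on the formula. Its immediate sub-formulas are irreducible, hence expansions. This settles members of $\Sy$, conjunctions and disjunctions. Now, every expansion is a member of $\Sy$, a conjunction, a disjunction or a unit chain. So the formula cannot be $\neg F$, since one of (N1)--(N4) would apply. If it is $F\gtrdot G$, then $F\in\Sy$ because (A1)--(A3) do not apply, and $G\in\Sy\cup\U$ because (A4) and (A5) do not apply. Hence it is a unit chain.
\end{IEEEproof}

\begin{proposition}[Termination]\label{termination}
There is no infinite sequence of reduction steps. Hence every formula reaches an expansion, in whatever order the rules are applied.
\end{proposition}
\begin{IEEEproof}
Define an integer weight $w\ge2$ by
\begin{gather*}
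w(s)=2,\qquad w(\neg F)=w(F)^2,\\
w(F\wedge G)=w(F\vee G)=w(F)+w(G)+1,\\
w(F\gtrdot G)=w(F)^2\,w(G).
\end{gather*}
Each clause is strictly increasing in each argument. So every step lowers the weight, provided that the left side of each rule outweighs its right side. With $x,y,z\ge2$ the weights of $F,G,H$, the required inequalities are
\[
\begin{array}{@{}lr@{\;>\;}l@{}}
\text{(N1)} & 4 & 2,\\
\text{(N2, N3)} & (x+y+1)^2 & x^2+y^2+1,\\
\text{(N4)} & 16y^2 & 4y^2+3,\\
\text{(A1)} & x^4y^2z & x^2z+x^2y+x^2y^2z+2,\\
\text{(A2, A3)} & (x+y+1)^2z & x^2z+y^2z+1,\\
\text{(A4, A5)} & x^2(y+z+1) & x^2y+x^2z+1.
\end{array}
\]
For (A1), put $m=x^2y^2z$. The left side is at least $4m$, while on the right one summand is $m$ and the other three are smaller. The rest are clear on multiplying out. Lemma~\ref{irreducible} gives the second claim.
\end{IEEEproof}

\subsubsection{No formula receives two values}
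Fix a valuation frame $\M$. By synchronisation, we may write $\I_k(s)$ for the common value of $\I(\sigma,s)$ over all $\sigma$ of length $k$.

\begin{definition}[Value at a level]\label{level}
For every formula $F$ and every $k\in\mathbb{N}$, define $\lv{F}{k}\in\{0,1\}$ by recursion on $F$:
\begin{align*}
\lv{s}{k}&=\I_k(s), & \lv{F\wedge G}{k}&=\lv{F}{k}\,\lv{G}{k},\\
\lv{\neg F}{k}&=\overline{\lv{F}{k}}, & \lv{F\vee G}{k}&=\lv{F}{k}\vee\lv{G}{k},\\
&& \lv{F\gtrdot G}{k}&=\lv{F}{k}\,\lv{G}{k+1}.
\end{align*}
\end{definition}

\begin{lemma}[Agreement]\label{agreement}
$\val{E}=\lv{E}{0}$ for every expansion $E$.
\end{lemma}
\begin{IEEEproof}
Unfolding the clause for $\gtrdot$ gives, for $n\ge0$,
\[
\lv{s_0\gtrdot\dots\gtrdot s_n}{0}=\I_0(s_0)\cdots\I_n(s_n)=\J(s_0\dots s_n).
\]
The clauses for $\wedge$ and $\vee$ are the same on both sides.
\end{IEEEproof}

\begin{lemma}[Invariance]\label{invariance}
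If $F_1\leadsto F_2$, then $\lv{F_1}{k}=\lv{F_2}{k}$ for all $k\in\mathbb{N}$.
\end{lemma}
\begin{IEEEproof}
The values of a compound formula at all levels are determined by those of its immediate sub-formulas at all levels. It therefore suffices to compare the two sides of each rule at an arbitrary level $k$. Let $e,f,g,h$ be the values of $s,F,G,H$ at level $k$, and let one prime indicate level $k+1$ and two primes level $k+2$. Both sides of (N1) have the value $\overline{e}$. The other rules read
\[
\begin{array}{@{}l@{\qquad}r@{\;=\;}l@{}}
\text{(N2)} & \overline{fg} & \overline{f}\vee\overline{g},\\[2pt]
\text{(N3)} & \overline{f\vee g} & \overline{f}\;\overline{g},\\[2pt]
\text{(N4)} & \overline{eg'} & \overline{e}\vee e\,\overline{g'},\\[2pt]
\text{(A1)} & (fg')h' & (fh')(fg'\vee fg'h''),\\[2pt]
\text{(A2)} & (fg)h' & (fh')(gh'),\\[2pt]
\text{(A3)} & (f\vee g)h' & fh'\vee gh',\\[2pt]
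\text{(A4)} & f(g'h') & (fg')(fh'),\\[2pt]
\text{(A5)} & f(g'\vee h') & fg'\vee fh'.
\end{array}
\]
All are identities on $\{0,1\}$. For (N4), take $e=0$ and $e=1$ in turn. For (A1), use the absorption $fg'\vee fg'h''=fg'$ and then $ff=f$. The others are De Morgan's laws, idempotence and distributivity.
\end{IEEEproof}

\begin{theorem}[Normalisation]\label{normalisation}
Let $F$ be any formula and $\M$ any valuation frame. All the expansions into which $F$ reduces have the same value in $\M$, namely $\lv{F}{0}$.
\end{theorem}
\begin{IEEEproof}
If $F\leadsto^*E$ and $E$ is an expansion, then $\val{E}=\lv{E}{0}=\lv{F}{0}$ by Lemmas \ref{agreement} and \ref{invariance}.
\end{IEEEproof}

The proofs in \cite{Arisaka14} at times regroup an iterated conjunction or disjunction between two steps. Regrouping and reordering these change neither the values nor the weight, so Theorem~\ref{normalisation} and Proposition~\ref{termination} hold under that convention too.

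Synchronisation, on the other hand, cannot be dropped. In the episode, the first clerk applies (A2) and then (A5) twice, and the second applies (A5) and then (A2) twice. Suppose that we allowed
\begin{gather*}
\I(\epsilon,\text{Cup})=\I(\epsilon,\text{Saucer})=1,\\
\I(\text{Cup},\text{White})=\I(\text{Saucer},\text{Blue})=1,\\
\I(\text{Cup},\text{Blue})=\I(\text{Saucer},\text{White})=0.
\end{gather*}
Then the first expansion would have the value $1$ and the second the value $0$.

\subsubsection{Negation is classical}
By Proposition~\ref{termination} and Theorem~\ref{normalisation}, reduction gives every formula $F$ exactly one value in $\M$. Writing it $\val{F}$, we have
\begin{equation}\label{value}
\val{F}=\lv{F}{0}.
\end{equation}
A formula is \emph{valid} if this value is $1$ in all frames, and \emph{satisfiable} if it is $1$ in some frame.

\begin{corollary}[Boolean laws]\label{boolean}
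In each valuation frame, the map $F\mapsto\val{F}$ carries $\top,\bot,\neg,\wedge,\vee$ to the operations of the two-element Boolean algebra. In particular, exactly one of $F$ and $\neg F$ has the value $1$.
\end{corollary}
\begin{IEEEproof}
By (\ref{value}) and Definition~\ref{level} with $k=0$.
\end{IEEEproof}

So $F\wedge\neg F$ holds in no frame and entails every formula: the logic is not para-consistent. Nor is it inconsistent, since frames exist and $\bot$ holds in none.

Theorem~1 of \cite{Arisaka14} states the Boolean laws with a procedure \texttt{recursiveReduce}, here $R$, in place of $\neg$. On expansions, $R(s)=s^c$; $R$ passes through $\wedge$ and $\vee$ while exchanging them; and $R(s\gtrdot G)$ is obtained by reducing $s^c\vee(s\gtrdot R(G))$ to an expansion. These clauses mirror (N1)--(N4), so $\neg E\leadsto^*R(E)$ by induction on $E$. Theorem~\ref{normalisation} gives
\[
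\val{R(E)}=\lv{\neg E}{0}=\overline{\val{E}}.
\]
Thus $R$ acts on values as the Boolean complement, and that theorem follows as well.

\section{Decidability}
In this section the literals are $p_i$ and $p_i^c$ for $i\in\mathbb{N}$. Take classical variables $q_{i,k}$ for $i,k\in\mathbb{N}$. Define translations $t_k$ which fix $\top$ and $\bot$, commute with $\neg$, $\wedge$ and $\vee$, and satisfy
\begin{gather*}
t_k(p_i)=q_{i,k},\qquad t_k(p_i^c)=\neg q_{i,k},\\
t_k(F\gtrdot G)=t_k(F)\wedge t_{k+1}(G).
\end{gather*}
We use Cook's theorem \cite{Cook71} in its usual form: in classical propositional logic, satisfiability is NP-complete and validity is coNP-complete.

\begin{proposition}[Complexity]\label{complexity}
A formula $F$ is valid (satisfiable) if and only if $t_0(F)$ is classically valid (satisfiable). With infinitely many literals as above, validity in gradual classical logic is coNP-complete and satisfiability is NP-complete.
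\end{proposition}
\begin{IEEEproof}
A frame is determined by the bits $\I_k(p_i)$, and every choice of these bits defines a frame. Setting $q_{i,k}=\I_k(p_i)$ therefore matches frames one-to-one with classical assignments. By induction on $F$, the value of $t_k(F)$ under the matching assignment is $\lv{F}{k}$ for all $k$. With (\ref{value}), this gives the first claim.

The translation visits each symbol of $F$ once, and no level exceeds the size of $F$. So it runs in polynomial time, which gives the upper bounds. For hardness, note that on a classical formula in the variables $p_i$, the map $t_0$ merely renames the variables.
\end{IEEEproof}

This sharpens the EXPTIME bound stated in \cite{Arisaka14}, and it does not rely on the procedure given there.\footnote{As printed, that procedure rejects the valid formula $\top\vee(\top\gtrdot a)$. Its \texttt{REWRITE} step discards the disjunct $\top$, after which the recursive call refutes $\top\gtrdot a$.}

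\section{Conclusion and Related Thoughts}
\subsection{Gradual Logic}
The logic and the normalisation theorem are due to Arisaka \cite{Arisaka14}, whose proof is the closest earlier work. There the three objectives of Section III take nine lemmas, six propositions, two theorems and nine appendices. For the first objective, it is shown that some order of reduction reaches an expansion; Proposition~\ref{termination} shows that every order does. The extended version \cite{Arisaka15} keeps the nine rules and sets out the same three-stage plan of proof. We know of no earlier proof along other lines.

Two hints of our approach are already in \cite{Arisaka14}. It remarks, without pursuing the point, that a valuation could have been defined outright. It also assigns object levels to the literals of an expansion, for use in its decision procedure. Our contribution is to evaluate arbitrary formulas at levels and to observe that the rules preserve these values. We make no claim about the alternative semantics considered in \cite{Arisaka15}, or about predicate gradual logic \cite{Arisaka16}.

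\subsection{Temporal Logic}
If levels are read as instants, Definition~\ref{level} says that $F\gtrdot G$ is $F\wedge\mathsf{X}G$, where $\mathsf{X}$ is the next-time operator of linear temporal logic \cite{Sistla85}. Conversely, $\mathsf{X}G$ is $\top\gtrdot G$. The truth clause is thus borrowed from that logic. So is the device of indexing variables by instants; see Kamide \cite{Kamide15} for embeddings of temporal logics into classical and other logics. Once the identification is made, Proposition~\ref{complexity} amounts to the known NP-completeness of satisfiability for the next-time fragment (\emph{cf.} \cite{Bauland09}).

\subsection{Term Rewriting}
Comparing normal forms through a model of the rules is a standard method. The weight in Proposition~\ref{termination} is a polynomial interpretation in the sense of Lankford \cite{Lankford79}; see Dershowitz's survey \cite{Dershowitz87} for such arguments. The rules are not confluent, as the two clerks show, so Theorem~\ref{normalisation} cannot be strengthened to say that the expansion itself is unique.

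\subsection{Conclusion}
In a synchronised frame, $\gtrdot$ is a conjunction whose second argument is read one level deeper. Normalisation then comes down to nine Boolean identities, and the Boolean laws and a decision procedure follow from the same reading.

\end{document}
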